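# The Limits of Efficient Resource Placement with Area-Dependent Service Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the exact placement results of Rochman, Levy and Brosh extend. Their model has many resource types, arbitrary stochastic demand and convex resource costs, but a single remote service cost per type. We let that cost depend on both areas, assuming that local service is strictly the most profitable, and identify a condition on triples of areas that marks the limit.

If every triple satisfies the condition, then an optimal placement can be found in polynomial time (with counts encoded in unary), and the optimal profit is concave in the number of resources. If even one triple violates it, concavity and the greedy stopping rule fail on some instance. On **any** topology with $\nu$ disjoint violating triples, placement encodes a form of satisfiability with $\nu$ variables and requires linear formulations of size $2^{\Omega(\sqrt\nu)}$, even for independent 0/1 demands. In particular, it is NP-hard on every efficiently computable sequence of geographic layouts whose costs strictly increase with distance.

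For a fixed number of area classes we classify every cost table into one of four complexity cases. One consequence is that, with correlated demand, making the requests of a single area slightly more valuable makes the profit on $k$ areas NP-hard to approximate within $k^{1-\epsilon}$, even for one resource type.

## I. Introduction

A geo-distributed service must place its servers before it sees its demand. Rochman, Levy and Brosh [1] showed that this problem can be solved exactly for any number of areas and resource types and any demand distribution. They reduce it to min-cost flow. A convexity theorem then justifies a simple capacity planning rule: add resources until the next one brings no gain.

Their model is general in every respect but one. A request is served locally, served remotely, or left unsatisfied, and all remote areas look alike. In practice latency grows with distance, traffic charges depend on the sending area, and some markets are worth more than others.

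Arbitrary costs make the problem hard, since it then contains facility location. That observation is of little use to an operator, because the hard topology is designed by the reduction while the operator's topology is given. We therefore ask **on which topologies** the results of [1] survive.

### A. Structure of the Paper and Contributions

The answer depends on a configuration of three areas that we call a **tangled triple** (Section III).

First, without tangled triples the problem is polynomial and the stopping rule is correct (Section IV). These topologies include the ultrametrics, and also hierarchies in which the two directions between sibling clusters are priced differently.

Second, every tangled triple can act as a Boolean variable (Section V). One such triple breaks the stopping rule, so the characterization is exact. Many disjoint ones give NP-hardness and an unconditional lower bound on linear formulations. Any five sites on the globe contain a tangled triple when cost strictly increases with distance, so no geographic layout escapes these bounds.

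Third, we classify all systems whose areas fall into a fixed number of classes (Section VI). Each cost table is either 1) polynomial, 2) polynomial for a fixed number of types but APX-complete in general, 3) APX-complete already for one type, or 4) as hard to approximate as independent set, already for one type. The single-type bounds use correlated demand. The model of [1] is in the first case, and arbitrarily small perturbations move it to the third or the fourth.

The more routine proofs are in the appendix.

## II. Related Work

The closest work is [1] and its predecessor [2]. Korupolu, Plaxton and Rajaraman [3] solve placement on ultrametrics by min-cost flow when a copy can serve unlimited demand. Govindarajan, Sinha and Uichanco [4] give a closed form for the assignment cost under nested costs, and two-location systems are known to be discretely concave [5]. The symmetric case of Section IV is essentially a combination of these ideas with [1]. We need the asymmetric extension to meet our lower bounds exactly.

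For general networks, Baev, Rajaraman and Swamy [6] study the approximability of metric data placement, and Ganian, Mc Inerney and Tsigkari [7] map the parameterized complexity of network caching. The hardness proofs in these works construct their own networks. For one resource type, Epstein and Ma [8] approximate the expected matching revenue, and Caragiannis et al. [9] solve a stochastic matching-based placement problem exactly on tree metrics. Our bounds show that with many types and storage limits even a line is hard. We know of no earlier hardness result for this model that holds on every given topology of the above kind, and of no earlier classification.

Our algorithm uses discrete convex analysis [10], [11]. The idea that gross substitutes valuations can be added when they share a tree is due to Balkanski and Paes Leme [12]. Surrounding a non-substitutable bidder by unit-demand bidders goes back to Gul and Stacchetti [13]. Cooper and Živný [14] classify valued constraint problems by their cost triangles, in a similar spirit.

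## III. The Model and the Problem

### A. Service revenues

Let $V$ be a set of $k$ areas. Let $R_{uv}\ge0$ be the cost of leaving a request from $v$ unsatisfied, minus the cost of serving it from $u$. We call the matrix $R$ a **topology** and assume throughout that

$$R_{uu}>R_{uv},\qquad R_{uu}>R_{vu}\qquad(u\ne v). \tag{1}$$

In [1] all off-diagonal entries are equal.

Given $x_u$ service units and $d_u$ requests in each area $u$, let $\mathrm{val}(x,d)$ be the largest revenue of a matching of units to requests. It is non-decreasing and submodular in $x$ [15], and one more unit at $u$ adds at most $R_{uu}$. We write $x(S)=\sum_{u\in S}x_u$, identify sets with their indicator vectors, and let $R_{\max}$ be the largest entry of $R$.

### B. The placement problem

There are $m$ types. A type-$i$ resource supplies $B_i$ units, and the type-$i$ demand is a random vector $D_i$. A **placement** $L$ puts $L_i^u$ type-$i$ resources in area $u$, subject to $L^u:=\sum_iL_i^u\le s^u$. With $L_i=(L_i^u)_{u\in V}$, its **profit** is

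$$P(L)=\sum_i E\,\mathrm{val}(B_iL_i,D_i)-\sum_{i,u}\zeta_i^u(L_i^u)-\sum_i\zeta_i(L_i(V))-\sum_u\zeta^u(L^u). \tag{2}$$

Each $\zeta$ is convex and non-decreasing, with $\zeta(0)=0$. A linear $\zeta_i^u$ is given by a **price**, and $\zeta_i$ is a **licence cost**. Maximizing $P$ is equivalent to minimizing the total placement cost of [1]. Approximation ratios refer to $P$.

Each $D_i$ is given either by a list of scenarios or by independent marginals. Storages, capacities and demand values are in unary, and the remaining data are rational. All our lower bounds have $B_i=1$.

Let $\mathrm{OPT}$ be the optimal profit, and $\mathrm{OPT}(n)$ the optimum with exactly $n$ resources. The **stopping rule** of [1] stops at the first $n$ with $\mathrm{OPT}(n+1)\le\mathrm{OPT}(n)$.

### C. Tangled triples

*Definition 1:* In a triple of distinct areas $\{a,b,c\}$, the area $c$ is an **outlier** if

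$$R_{ac}=R_{bc},\qquad R_{ca}=R_{cb},\qquad \max(R_{ac},R_{ca})\le\min(R_{ab},R_{ba}).$$

A triple with no outlier is **tangled**. A topology with no tangled triple is **hierarchical**. We denote by $\nu(R)$ the largest number of disjoint tangled triples.

For symmetric $R$, a triple has an outlier iff its smallest revenue occurs at least twice, which is the ultrametric condition. The number of areas that must be deleted to make $R$ hierarchical lies between $\nu(R)$ and $3\nu(R)$.

## IV. The Profit on Hierarchical Topologies

### A. A closed-form formula

*Claim 4.1:* If $R$ is hierarchical, one can compute in polynomial time a binary tree of **clusters** with root $V$ and singleton leaves, as follows. Each internal cluster $S$ has children $A,A'$ and numbers $\rho_S\ge\rho'_S$ such that:

1) $R_{uv}=\rho_S$ and $R_{vu}=\rho'_S$ for all $u\in A$, $v\in A'$.
2) Every entry of $R$ inside $A$ or inside $A'$ is at least $\rho_S$.

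Put $\rho'_{\{u\}}=R_{uu}$ and $\kappa_S=\rho'_S-\rho_{\mathrm{parent}(S)}$, where the subtracted term is 0 at the root. For internal $S$ put $\theta_S=\rho_S-\rho'_S$. These weights are non-negative, and by (1) those of the leaves are positive. Telescoping gives

$$R_{uv}=\sum_S\kappa_S\,[u,v\in S]+\sum_{S\text{ internal}}\theta_S\,[u,v\in S,\ (u,v)\notin A'\times A]. \tag{3}$$

*Claim 4.2:* On a hierarchical topology,

$$\mathrm{val}(x,d)=\sum_S\kappa_S\min\big(x(S),d(S)\big)+\sum_{S\text{ internal}}\theta_S\min\big(x(A)+\min(x(A'),d(A')),\,d(S)\big). \tag{4}$$

### B. Properties of the formula and the algorithm

For a set function $f$, a set $X$ and distinct $y,z\notin X$, define the **overlap**

$$w_{yz}=f(X+y)+f(X+z)-f(X)-f(X+y+z).$$

We use three known facts about $M^\natural$-concave (gross substitutes) set functions.

1) A finite-valued $f$ is $M^\natural$-concave iff, at every $X$, all overlaps are non-negative and, among any three elements outside $X$, the smallest overlap occurs at least twice ([16]; [10, Theorem 3.3]).
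2) If $f_1,\dots,f_m$ are $M^\natural$-concave, so is $g(Y)=\max\sum_if_i(X_i)$, taken over partitions of $Y$ [11]. Disjoint sets maximizing $\sum_if_i(X_i)$ can be found in polynomial time from value oracles [17].
3) If $g$ is $M^\natural$-concave, then $\max_{|Y|=n}g(Y)$ is concave in $n$ (immediate from [10, Eq. (3.9)]).

Give area $u$ a set of $s^u$ **slots**, the $n$-th of which costs $\zeta^u(n)-\zeta^u(n-1)$. For a set $X$ of slots with $x_u$ of them in area $u$, let

$$f_i(X)=E\,\mathrm{val}(B_ix,D_i)-\sum_u\zeta_i^u(x_u)-\zeta_i(|X|)-\mathrm{cost}(X).$$

*Claim 4.3:* If $R$ is hierarchical, then $f_i$ is $M^\natural$-concave.

*Theorem 4.4:* On hierarchical topologies the placement problem is solvable in polynomial time. Moreover $\mathrm{OPT}(n)$ is concave, so the stopping rule is correct. This holds even if each type has its own hierarchical topology.

*Proof:* By (4), evaluating $f_i$ requires only the joint law of $(D_i(A),D_i(A'))$ for each cluster. This is read from the scenarios or computed by convolution. Since $\zeta^u$ is convex, the cheapest $L^u$ slots of $u$ cost $\zeta^u(L^u)$ in total. Hence $\mathrm{OPT}(n)$ is the maximum of $\sum_if_i(X_i)$ over disjoint slot sets of total size $n$. Apply Claim 4.3 and facts 2 and 3. ■

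## V. Lower Bounds on Every Tangled Topology

In this section all storages equal 1, so each type occupies a set of areas.

### A. The switch

Consider three equally spaced areas on a line. With suitable prices, a service is indifferent between one central server and two peripheral ones, and prefers both options to anything else. We show that every tangled triple behaves this way.

*Lemma 5.1 (Switch):* Given a tangled triple, one can compute in polynomial time a naming $a,b,c$ of its areas, independent 0/1 demands on them, non-negative prices on $V$, and numbers $W$ and $0<\eta\le\min(R_{aa},R_{bb},R_{cc})$ with the following property. The profit $g(X)$ of this type satisfies

$$g(\{b\})=g(\{a,c\})=W,\qquad g(X)\le W-\eta\ \text{ for every other }X\subseteq V.$$

*Proof:* Let $w_{uv}(d)$ be the overlap of $u$ and $v$ for the function $\mathrm{val}(\cdot,d)$ at the empty set. Call a pair of the triple **marked** if, for one of its orderings $(u,v)$ and with $z$ the third area, $R_{uv}>R_{zv}$ or $R_{uv}>R_{uz}$.

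*Step 1: At least two pairs are marked.* Suppose that $\{a,c\}$ and $\{b,c\}$ are both unmarked. Then

$$R_{ac}\le R_{bc},R_{ab};\qquad R_{ca}\le R_{ba},R_{cb};\qquad R_{bc}\le R_{ac},R_{ba};\qquad R_{cb}\le R_{ab},R_{ca}.$$

These inequalities say that $c$ is an outlier, a contradiction.

*Step 2: A marked pair $\{u,v\}$ has a 0/1 demand $d$ with $w_{uv}(d)>w_{uz}(d)=w_{vz}(d)$.* If $R_{uv}>R_{zv}$, put one request at $v$. Then $w_{uv}=R_{uv}$ and $w_{uz}=w_{vz}=R_{zv}$.

If $R_{uv}>R_{uz}$, put one request at $v$ and one at $z$. A lone unit at $u$, $v$ or $z$ earns $R_{uv}$, $R_{vv}$ or $R_{zz}$, respectively. The unit at $z$ competes with neither of the others, so $w_{uz}=w_{vz}=0$. Units at $u$ and $v$ together earn $\max(R_{uz}+R_{vv},R_{uv}+R_{vz})$, which is less than $R_{uv}+R_{vv}$. So $w_{uv}>0$.

*Step 3: The demand.* Let the three areas have a request independently, with probabilities $\pi\in[0,1]^3$. The expected overlap $W_{uv}(\pi)$ is a multilinear polynomial that equals $w_{uv}(d)$ at $\pi=d$. Of any two pairs at least one is marked, so the three polynomials are distinct. The product of their three differences is therefore non-zero, and it has degree at most 3 in each variable. Hence it is non-zero at some $\pi\in\{\frac15,\frac25,\frac35,\frac45\}^3$. Fix this $\pi$, and name the areas so that

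$$0\le W_{ac}<W:=\min(W_{ab},W_{bc}).$$

*Step 4: The prices.* Let $F(X)=E\,\mathrm{val}(X,D)$ and $\eta=(W-W_{ac})/2$. Monotonicity gives $\eta<W\le F(\{u\})\le R_{uu}$ for all three areas. Price $b$ at $F(\{b\})-W$, price each $u\in\{a,c\}$ at $F(\{u\})-W+\eta$, and price all other areas at $R_{\max}+\eta$. Then

$$g(\{b\})=W,\qquad g(\{a\})=g(\{c\})=W-\eta,\qquad g(\{a,c\})=2(W-\eta)-W_{ac}=W.$$

Next, $g(\{a,b\})=2W-\eta-W_{ab}\le W-\eta$, and likewise for $\{b,c\}$. Submodularity gives $g(\{a,b,c\})\le g(\{a,b\})+g(\{b,c\})-g(\{b\})\le W-2\eta$. Also $g(\emptyset)=0\le W-\eta$. Finally, each area outside the triple lowers $g$ by at least $\eta$. ■

*Remark 5.2:* A switch, with real prices, also exists for almost every vector $\lambda$ of independent Poisson rates on the triple. Up to the factor $e^{-\sum_u\lambda_u}$, the difference of two expected overlaps is a power series with coefficients $(w_{uv}(d)-w_{u'v'}(d))/\prod_ud_u!$. By Steps 1 and 2 it is non-zero, so it vanishes only on a null set.

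### B. The stopping rule

*Theorem 5.3:* For a topology $R$ the following are equivalent:

1) $R$ is hierarchical.
2) $\mathrm{OPT}(n)$ is concave for every instance on $R$.
3) The stopping rule is correct for every instance on $R$.

*Proof:* By Theorem 4.4, it remains to defeat the rule when $R$ has a tangled triple. Let type 1 be its switch, with the price of $a$ raised by $\eta/4$. Let type 2 have a single request, at $b$, with price $R_{bb}-\eta/2$ at $b$ and $R_{\max}+\eta$ elsewhere.

Type 2 earns at most $\eta/2$. So a placement in which type 1 occupies neither $\{b\}$ nor $\{a,c\}$ earns at most $W-\eta/2$. Also, each type-2 resource outside $b$ loses at least $\eta$. It follows that

$$\mathrm{OPT}(1)=W,\qquad \mathrm{OPT}(2)=W-\eta/4,\qquad \mathrm{OPT}(3)=W+\eta/4,$$

where the last value is attained by type 1 at $\{a,c\}$ and type 2 at $b$. The rule stops at $n=1$ and misses the optimum. ■

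### C. Reduction from satisfiability

A **(1,2)-formula** is a CNF formula in which each variable occurs at most once positively and at most twice negatively. Any CNF formula converts to this form with linear growth [18]: give each occurrence its own variable, join the copies of a variable by a cycle of implications, and negate copies where necessary. Let $\mathrm{sat}(\Phi)$ be the largest number of clauses of $\Phi$ that can be satisfied simultaneously.

*Theorem 5.4:* Given a topology $R$, $n$ disjoint tangled triples in it, and a (1,2)-formula $\Phi$ with $n$ variables, one can construct in polynomial time an instance on $R$ and numbers $W^*$ and $\mu>0$ such that

$$\mathrm{OPT}=W^*+\mu\cdot\mathrm{sat}(\Phi).$$

The instance has unit storages, at most $4n$ types and independent 0/1 demands. Its only resource costs are prices and licence costs. If all entries of $R$ are positive, prices alone suffice.

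*Proof:* Give variable $r$ a switch on its own triple $a_r,b_r,c_r$. Let $W^*$ be the sum of the values $W$, let $\eta$ be the smallest of the gaps, and put $\mu=\eta/4$.

The state $\{a_r,c_r\}$ means *true* and the state $\{b_r\}$ means *false*. Associate $b_r$ with the positive occurrence of $r$, and $a_r,c_r$ with its negative occurrences. In either state, the switch leaves the area of an occurrence free exactly when that occurrence is true.

For each clause $C$, let $S_C$ be the areas of its occurrences. Add a type with one request in each area of $S_C$. Its price is $R_{uu}-\mu$ at $u\in S_C$ and $R_{\max}$ elsewhere, and its licence cost for $t$ resources is $\mu\max(t-1,0)$. This type earns at most $\mu$, earns at most 0 if it avoids $S_C$, and earns exactly $\mu$ on any single area of $S_C$.

If $R$ is positive, the same three properties hold without a licence cost. Lower $\mu$, if necessary, to the smallest entry of $R$. Give the type just one request, at some $v\in S_C$, and price each $u\in S_C$ at $R_{uv}-\mu$.

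An assignment satisfying $N$ clauses yields profit $W^*+\mu N$: set the switches accordingly, and place each satisfied clause on the area of one of its true occurrences.

Conversely, take a placement $L$ in which $t$ switches are in neither state. Read an assignment from the other switches, complete it arbitrarily, and suppose it satisfies $N$ clauses. A clause type with positive profit either is satisfied or contains one of the $t$ exceptional variables. Therefore

$$P(L)\le W^*-\eta t+\mu(N+3t)\le W^*+\mu N-\mu t. \tag{5}$$

This proves the theorem. ■

*Corollary 5.5:* Let $R^{(k)}$ be a topology on $k$ areas, computable in time polynomial in $k$, and let $\epsilon>0$.

1) If $\nu(R^{(k)})\ge k^\epsilon$ for all large $k$, then placement on these topologies is NP-hard.
2) If $\nu(R^{(k)})\ge\epsilon k$ for all large $k$, then it has no $2^{o(k)}\cdot\mathrm{poly}$-time algorithm under the Exponential Time Hypothesis.

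*Proof:* A greedy packing finds at least $\nu/3$ disjoint tangled triples. Choose $k$ polynomial, respectively linear, in the size of the formula, and apply Theorem 5.4. For part 2, recall that under the hypothesis 3-SAT has no algorithm subexponential in the number of clauses [19]. ■

The next claim follows from the known fact that Euclidean ultrametrics are affinely independent [20]. The appendix includes a short proof.

*Claim 5.6:* Let the areas be $k$ distinct points of $\mathbb R^N$, and let $R_{uv}$ be a strictly decreasing function of their distance. Then any $N+2$ areas contain a tangled triple, so $\nu(R)\ge(k-N-1)/3$.

Both parts of Corollary 5.5 thus apply to every efficiently computable sequence of layouts on a line, in the plane or on a sphere.

### D. Linear formulations

The network of [1] is one polyhedron that serves all instances, which affect only its edge weights. In general, following [21], a **linear formulation** of a family of instances with the same feasible placements consists of:

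1) A polyhedron $Q$, whose number of inequalities is the **size**.
2) A point $z_L\in Q$ for each placement $L$.
3) An affine function $h_I$ for each instance $I$, with $h_I(z_L)=P_I(L)$ for all $L$ and $\max_Qh_I=\mathrm{OPT}(I)$.

*Theorem 5.7:* On every topology $R$ with $\nu=\nu(R)$ sufficiently large, there is a family of instances, as in Theorem 5.4 and differing only in prices, whose linear formulations all have size $2^{\Omega(\sqrt\nu)}$.

*Proof:* Let $\ell=\Theta(\sqrt\nu)$. Write the constraints $y_{pq}=\tau_p\wedge\tau_q$, for $1\le p<q\le\ell$, as a (1,2)-formula with at most $\nu$ variables, and apply Theorem 5.4. By (5), every optimal placement has all its switches in a proper state and encodes a satisfying assignment. Each $\tau\in\{0,1\}^\ell$ is encoded by some optimal placement $L_\tau$.

For a non-zero $\xi\in\{0,1\}^\ell$, satisfying assignments obey

$$(1-\xi\cdot\tau)^2=1-\sum_p\xi_p\tau_p+2\sum_{p<q}\xi_p\xi_qy_{pq}.$$

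Up to a constant, this is a non-negative combination of literals, and thus of the switch variables $L_r^{a_r}$ and $L_r^{b_r}$. Raise the corresponding prices by $\delta$ times these coefficients. Choose $\delta>0$ so small that every optimum of the new instance $I_\xi$ is an optimum of the old one. Since $\min_\tau(1-\xi\cdot\tau)^2=0$,

$$\mathrm{OPT}(I_\xi)-P_{I_\xi}(L_\tau)=\delta(1-\xi\cdot\tau)^2.$$

By linear programming duality, the left side is a non-negative combination of the slacks of $Q$ at $z_{L_\tau}$, with coefficients that depend only on $\xi$. After adding the row $\xi=0$, the matrix $\big((1-\xi\cdot\tau)^2\big)$ therefore has non-negative rank at most the size plus one. Fiorini et al. [22] proved that this rank is $2^{\Omega(\ell)}$. ■

## VI. Area Classes: A Complete Classification

### A. Templates

*Definition 2:* A **template** has $q$ classes, local revenues $\ell_\alpha$ and remote revenues $r_{\alpha\beta}\ge0$, with $\ell_\alpha>r_{\alpha\beta},r_{\beta\alpha}$ for all $\alpha,\beta$. An instance of the template has any number of areas in each class. For distinct $u$ in class $\alpha$ and $v$ in class $\beta$, it has $R_{uu}=\ell_\alpha$ and $R_{uv}=r_{\alpha\beta}$.

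Add a dummy class 0, with all revenues zero, to represent idle units and unsatisfied requests. Consider three conditions:

- **(H)** The topology with three areas per class, and hence every topology of the template, is hierarchical.
- **(T)** $r_{\beta\alpha}+r_{\alpha\gamma}\le r_{\alpha\alpha}+r_{\beta\gamma}$ for all $\alpha\ge1$ and $\beta,\gamma\ge0$.
- **(S)** $r_{\alpha\gamma}\le r_{\alpha\alpha}$ for all $\alpha,\gamma\ge1$.

Condition (T) is a triangle inequality between classes. Condition (S) says that a server earns the most in its own class.

*Claim 6.1:* (H) implies (T), and (T) implies (S).

*Theorem 6.2:* Assume $\mathrm P\ne\mathrm{NP}$. Every fixed template falls in exactly one row of the following table.

| Case | Template | Polynomial-time algorithm | Lower bound |
|---|---|---|---|
| 1 | (H) | Exact | None |
| 2 | (T), not (H) | Exact for each fixed $m$; ratio $1/q$ for all $m$ | No PTAS for unrestricted $m$ |
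| 3 | (S), not (T) | Ratio $1/q$ | No PTAS, even for $m=1$ |
| 4 | Not (S) | Ratio $1/k$ | No ratio $1/k^{1-\epsilon}$ for any $\epsilon>0$, even for $m=1$ |

The bound in case 2 uses independent 0/1 demands. The bounds in cases 3 and 4 use a list of scenarios, storages of at most 2, and prices as the only resource cost.

All four cases occur. The model of [1] is case 1. Three continents on a line, with $r_{\alpha\beta}=3-|\alpha-\beta|$, give case 2. A remote revenue that takes two values according to the *serving* area gives case 3. One that takes two values according to the *requesting* area gives case 4.

### B. The algorithms

Let $\bar x,\bar d$ be the class totals of $x,d$. Let $\mathrm{Val}(\bar x,\bar d)$ be the optimal matching revenue under the matrix $r$, and let $\alpha(u)$ be the class of $u$.

*Claim 6.3:* Suppose that (T) holds, or that (S) holds and $x$ is supported on one class. Then

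$$\mathrm{val}(x,d)=\mathrm{Val}(\bar x,\bar d)+\sum_u\big(\ell_{\alpha(u)}-r_{\alpha(u)\alpha(u)}\big)\min(x_u,d_u). \tag{6}$$

*Proof of Theorem 6.2, algorithms:* Case 1 is Theorem 4.4. For fixed $q$, the expectations used below are computable from the scenarios or by convolution.

Under (T) with fixed $m$, enumerate the $qm$ class totals of the placement. By (6), what remains in each class is a transportation problem with separable convex costs, which min-cost flow solves.

For the ratios, partition the areas into parts. The function $\mathrm{val}$ is subadditive in $x$, and each $\zeta_i$ is superadditive. So $P(L)$ is at most the sum of the profits of the restrictions of $L$ to the parts. It therefore suffices to optimize over each part separately and keep the best result.

Under (S), take the $q$ classes as parts. With units in only one class, $\mathrm{Val}$ is the sum of the largest available request revenues, so it is concave in the number of units. By (6) the profit is then semi-separable and concave, and the flow reduction of [1] maximizes it. In general, take the $k$ areas as parts. The same reasoning applies directly to $\mathrm{val}$. ■

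### C. The lower bounds

For a graph $G=(U,\mathcal E)$, let $e(X)$ be the number of edges inside $X$, and let $\iota(G)$ be the independence number. Deleting one endpoint per edge turns $X$ into an independent set of size at least $|X|-e(X)$. Hence $\max_X(|X|-e(X))=\iota(G)$.

*Proof of Theorem 6.2, case 2:* For some $\epsilon>0$ it is NP-hard to distinguish satisfiable 3-CNF formulas with five occurrences per variable from those in which every assignment violates an $\epsilon$ fraction of the clauses [23]. Convert such a formula to a (1,2)-formula with $n$ variables. An assignment violating $t$ new clauses gives one violating at most $5t$ old clauses, so the gap becomes at least $\epsilon n/15$ clauses.

Apply Theorem 5.4 to $n$ copies of one tangled triple of the template. Then $\mu$ and $W^*/n$ are constants. Thus $\mathrm{OPT}=O(n)$, while the gap is $\Omega(n)$. ■

*Proof of Theorem 6.2, case 3:* Let $\alpha,\beta,\gamma$ violate (T). Then $\beta\ne0$ by (S), and $\beta,\gamma\ne\alpha$. Given a cubic graph $G$, create:

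1) A class-$\alpha$ area with storage 1 for each vertex.
2) A class-$\alpha$ area $o$ with storage 2, and a class-$\beta$ area $b$ with storage 1, both with price 0.
3) If $\gamma\ne0$, a class-$\gamma$ area with storage 0 that always has $|U|+3$ requests.

The remaining demand is one request at each endpoint of a uniformly random edge $e$. By monotonicity we may assume that $o$ and $b$ are full. Let $X$ be the set of occupied vertices.

Every class-$\alpha$ resource can secure $r_{\alpha\gamma}$, and the resource at $b$ can secure $r_{\beta\gamma}$. Serving an endpoint instead gives a surplus of $\lambda=\ell_\alpha-r_{\alpha\gamma}$ locally, $\omega=r_{\alpha\alpha}-r_{\alpha\gamma}$ from another class-$\alpha$ area, and $\sigma=r_{\beta\alpha}-r_{\beta\gamma}$ from $b$. We have $\omega\ge0$ by (S), $\lambda>\omega$ by Definition 2, and $\sigma>\omega$ because (T) fails.

For $|X\cap e|=0,1,2$, the best total surplus is $\sigma+\omega$, $\lambda+\sigma$ and $\lambda+\max(\lambda,\sigma)$, respectively. Put $\Delta=\min(\lambda,\sigma)-\omega>0$ and $K=2r_{\alpha\gamma}+r_{\beta\gamma}+\sigma+\omega$. The revenue is then

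$$K+r_{\alpha\gamma}|X|+(\lambda-\omega)|X\cap e|-\Delta\,[e\subseteq X].$$

Price each vertex at $r_{\alpha\gamma}+(3(\lambda-\omega)-\Delta)/|\mathcal E|$, which is non-negative. The profit becomes

$$K+\frac{\Delta}{|\mathcal E|}\big(|X|-e(X)\big).$$

Since $\iota(G)\ge|U|/4=|\mathcal E|/6$, the optimum is $O(\iota(G)/|\mathcal E|)$. A PTAS for placement would therefore give a PTAS for independent set in cubic graphs, which is APX-hard [24]. ■

*Proof of Theorem 6.2, case 4:* Let $\Delta=r_{\alpha\gamma}-r_{\alpha\alpha}>0$. Given a graph $G$ with at least one edge, create a class-$\alpha$ area with storage 1 for each vertex. Add a class-$\alpha$ area with two requests and a class-$\gamma$ area with one request, both with storage 0. For a uniformly random edge $e$, put one request at each vertex **outside** $e$.

Let $X$ be the set of occupied vertices. A resource in $X\setminus e$ earns at most $\ell_\alpha$. A resource in $X\cap e$ earns at most $r_{\alpha\alpha}$, except that one of them may earn $r_{\alpha\gamma}$. These bounds are attained simultaneously, so the revenue is

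$$\ell_\alpha|X\setminus e|+r_{\alpha\gamma}|X\cap e|-\Delta\,[e\subseteq X].$$

Price each vertex at the expected revenue of a lone resource there, minus $\Delta/|\mathcal E|$. This is non-negative because that revenue is at least $r_{\alpha\gamma}$. The profit is exactly

$$\frac{\Delta}{|\mathcal E|}\big(|X|-e(X)\big).$$

Here $k=|U|+2$, and $\iota(G)$ is NP-hard to approximate within $|U|^{1-\epsilon}$ for every $\epsilon>0$ [25]. ■

The last instance has a single class-$\gamma$ area, and it stores nothing. It is the model of [1] with one area whose requests are worth $\Delta$ more, for any fixed $\Delta>0$ compatible with (1).

## VII. Concluding Remarks

The stopping rule of [1] extends exactly to the hierarchical topologies, and exact polynomial-time placement extends to them as well. On templates it goes no further unless $\mathrm P=\mathrm{NP}$. On any given topology far from hierarchical, the problem is NP-hard and has no compact linear formulation.

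Two questions remain open. Outside templates, we have not classified the complexity of topologies with $0<\nu(R)\le k^{o(1)}$. We also do not know whether the single-type lower bounds persist under independent demand.

## Appendix

### Proof of claims

*Proof of Claim 4.1:* We split any $S$ with $|S|\ge2$ and recurse. Choose distinct $u,v\in S$ minimizing $R_{uv}+R_{vu}$, ordered so that $\rho:=R_{uv}\ge R_{vu}=:\rho'$. Let $A'$ consist of all $b\in S\setminus\{u\}$ with $(R_{ub},R_{bu})=(\rho,\rho')$, and let $A=S\setminus A'$.

Take $a\in A\setminus\{u\}$ and $b\in A'$, and consider the triple $\{u,a,b\}$. If $u$ were an outlier, we would have $a\in A'$. If $a$ were an outlier, then $R_{ua},R_{au}\le\rho'$. Minimality would force $R_{ua}=R_{au}=\rho=\rho'$, and again $a\in A'$. So $b$ is the outlier, which proves part 1.

Now take distinct $a,a'$ on one side and $b$ on the other. If $b$ is an outlier, then $R_{aa'},R_{a'a}\ge\rho$. If instead $a$, say, is an outlier, then $\{R_{aa'},R_{a'a}\}=\{\rho,\rho'\}$ and $\rho\le\rho'$, so both entries equal $\rho$. The diagonal entries are covered by (1). ■

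*Proof of Claim 4.2:* By (3), the revenue of a matching is a non-negative combination of two kinds of counts: the number of pairs inside $S$, and the number of those that do not go from $A'$ to $A$. Each count is at most the corresponding minimum in (4). We construct a matching that attains all these bounds.

Process the clusters from the leaves upward. At each cluster, match its idle units to its unserved requests for as long as possible. Cluster $S$ then contains $\min(x(S),d(S))$ pairs, and later steps add none inside it.

If no pair goes from $A'$ to $A$, the second count also equals $\min(x(S),d(S))$. Otherwise, before $S$ was processed, $A$ had no idle unit and $A'$ had no unserved request. The second count is then $x(A)+d(A')$. In both cases it is at least its upper bound, and so equals it. ■

*Proof of Claim 4.3:* Fix $X$ and three slots outside it. If they all lie in one area, name them $y,y',z$ arbitrarily. Otherwise, let $y,y'$ be the two that lie in the same child of the smallest cluster containing all three. Any cluster containing $z$ and one of $y,y'$ then contains all three and, if it is internal, has $y,y'$ in the same child.

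We show that every term of $f_i$, for every demand realization, has non-negative overlaps and satisfies

$$w_{yz}=w_{y'z}\le w_{yy'}. \tag{7}$$

These relations are preserved by sums and expectations, so fact 1 then proves the claim.

The slot costs have zero overlaps. Each $\kappa$-term, and each of $-\zeta_i^u$ and $-\zeta_i$, is a concave function of $x(S)$ for a cluster $S$. Its overlap is one non-negative number for any two slots in $S$, and is 0 otherwise. This gives (7).

A $\theta$-term is a non-negative multiple of $\phi\big(Bx(A)+\psi(Bx(A'))\big)$, where $B=B_i$, $\phi(t)=\min(t,d(S))$ and $\psi(t)=\min(t,d(A'))$. Its overlap is 0 if either slot lies outside $S$. Otherwise the overlap depends only on the children containing the two slots, so it suffices to show that $0\le w_{AA'}\le\min(w_{AA},w_{A'A'})$.

Let $t$ be the current argument of $\phi$. Let $\delta_1,\delta_2\in[0,B]$ be the increases of $\psi$ caused by a first and a second additional slot in $A'$. Concavity of $\phi$ gives

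$$w_{AA'}=[\phi(t+\delta_1)-\phi(t)]-[\phi(t+B+\delta_1)-\phi(t+B)]\ge0,$$

$$w_{AA}-w_{AA'}=[\phi(t+B)-\phi(t+\delta_1)]-[\phi(t+2B)-\phi(t+B+\delta_1)]\ge0.$$

Finally,

$$w_{A'A'}-w_{AA'}=[\phi(t+B+\delta_1)-\phi(t+B)]-[\phi(t+\delta_1+\delta_2)-\phi(t+\delta_1)].$$

If $\delta_2=0$, this is non-negative because $\phi$ is non-decreasing. If $\delta_2>0$, then $\delta_1=B$, and it equals $\phi(t+2B)-\phi(t+B+\delta_2)\ge0$. ■

*Proof of Claim 5.6:* Suppose that some $N+2$ points contain no tangled triple. For large $K$, the matrix $M_{uv}=K-\|u-v\|^2$ on these points is positive and has its entries in the same order as $R$. So it is symmetric and hierarchical. By (3), $M=\sum_S\kappa_S\mathbf 1_S\mathbf 1_S^{\top}$ with positive leaf weights, so $M$ is positive definite.

On the other hand, there is a vector $\lambda\ne0$ with $\sum_u\lambda_u=0$ and $\sum_u\lambda_uu=0$. For it, $\lambda^{\top}M\lambda=2\|\sum_u\lambda_uu\|^2=0$, a contradiction. Removing tangled triples greedily therefore leaves at most $N+1$ points. ■

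*Proof of Claim 6.1:* Condition (S) is the case $\beta=0$ of (T). Now assume (H). An outlier in a triple consisting of two class-$\alpha$ areas and a class-$\beta$ area forces $r_{\alpha\beta},r_{\beta\alpha}\le r_{\alpha\alpha}$. This proves (T) when $\beta=0$ or $\gamma=0$.

Otherwise, take distinct areas in classes $\beta,\alpha,\gamma$. Whichever of them is the outlier, $r_{\beta\gamma}\ge\min(r_{\beta\alpha},r_{\alpha\gamma})$. Adding $r_{\alpha\alpha}\ge\max(r_{\beta\alpha},r_{\alpha\gamma})$ gives (T). ■

*Proof of Claim 6.3:* The revenue of a matching is its revenue under $r$, plus a premium $\ell_\alpha-r_{\alpha\alpha}$ for each local pair in class $\alpha$. So the right side of (6) is an upper bound.

Among the optimal class-level matchings, take one with the most pairs inside classes. Suppose that class $\alpha$ has fewer than $\min(\bar x_\alpha,\bar d_\alpha)$ such pairs. Then some unit of $\alpha$ serves a class $\gamma\ne\alpha$, and some request of $\alpha$ is served by a class $\beta\ne\alpha$, where either class may be the dummy. Re-pair them as $\alpha\to\alpha$ and $\beta\to\gamma$. By (T) this loses no revenue. Under the second hypothesis $\beta=0$, and (S) suffices. The number of pairs inside classes increases, a contradiction.

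Hence class $\alpha$ has at least $\sum_{u:\alpha(u)=\alpha}\min(x_u,d_u)$ internal pairs. Realize that many as local pairs, and realize the rest of the class-level matching arbitrarily. This attains (6). ■
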